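# A Variance-Sensitive PAC-Bayesian Bound on the Confusion Matrix, with Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a PAC-Bayes bound on the operator-norm distance between the true and empirical confusion matrices of the Gibbs classifier. Existing bounds on this distance grow at least as the square root of the number of classes. Ours replaces that number by row and column sums of the empirical confusion matrix, and its remaining dependence on it is logarithmic. The Kullback-Leibler divergence is weighted by the variance of a single entry of the matrix. The bound is computable from the sample and holds for all class sizes. For every confusion matrix with entries at most $1/2$, it is attained up to a universal constant, once the divergence exceeds the logarithm of the number of classes and a fixed constant, provided the fast-rate remainder does not dominate. We also show that the natural bound for one fixed classifier does not extend to Gibbs classifiers, which explains the form of our result.

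**Keywords:** PAC-Bayes generalization bounds, Confusion Matrix, Multi-Class Classification, Random Matrices, Lower Bounds

## 1 Introduction

PAC-Bayesian theory (McAllester, 1999) studies learners that output a *posterior* distribution $\mathfrak Q$ over a family of classifiers. Its guarantees concern the Gibbs classifier, which predicts with a random member of the family drawn from $\mathfrak Q$. They hold for all posteriors at once, at a price given by the divergence $KL(\mathfrak Q\|\mathfrak P)$ from a *prior* $\mathfrak P$ chosen in advance. For a scalar loss, this price decreases with the risk or the variance of the posterior (Seeger, 2002; Catoni, 2007; Tolstikhin and Seldin, 2013).

With $Q$ classes, a scalar risk does not tell which classes are mistaken for which. Morvant, Koço and Ralaivola (2012) therefore bounded the deviation of the whole *confusion matrix* in operator norm. Up to logarithms, their rate is $\sqrt{Q(KL+1)/m_-}$, where $m_-$ is the size of the smallest class. Their approach underlies recent spectral regularizers for robust and long-tailed learning (Jin et al., 2025; Zhu et al., 2026). The best rate we know of is $\sqrt{(Q+KL)/m_-}$, which appears in Li et al. (2026). In other directions, Machart and Ralaivola (2012) analyze stable algorithms, and Adams et al. (2024) bound a divergence between distributions of error types.

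These operator-norm bounds treat all confusion matrices alike, and they become small only when every class has many more than $Q$ examples. Finer results are known for a *single* random matrix, with independent entries (Bandeira and van Handel, 2016; Brailovskaya and van Handel, 2024), with multinomial rows (Klopp et al., 2021), or in robust mean estimation (Catoni and Giulini, 2017). They do not apply directly to a Gibbs classifier. Its confusion matrix is a data-dependent average of dependent random matrices, each with its own variances.

Our contribution is a bound that adapts to the confusion matrix of the posterior. It is never worse than the rates above by more than a constant factor. If the column sums of the empirical matrix are bounded, it is $O(\sqrt{(KL+\ln Q)/m_-})$, so the number of examples needed per class depends logarithmically on $Q$ instead of linearly. If the classes are balanced and the errors are evenly spread, the divergence in the leading term is divided by the size of the *whole* sample. The proof expresses Gaussian matrix concentration as a condition that is jointly convex in the matrix and its variances, so that it can be averaged over the posterior.

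Sec. 2 fixes the notation and Sec. 3 recalls the earlier bounds. Sec. 4 states our theorem and the lower bounds. The theorem is proved in Sec. 5, and Sec. 6 discusses what remains open. The Appendix contains the cited tools and the proofs of the lower bounds.

## 2 Setting and Notations

### 2.1 General Problem Setting

Let $X$ be a measurable input space and $Y=\{1,\dots,Q\}$, with $Q\ge3$. The sample is $S=\{(\mathbf x_i,y_i)\}_{i=1}^m$. Class $p$ has $m_p\geq1$ examples, and $m_-=\min_p m_p$.

All probabilities are conditional on the labels. Thus the $\mathbf x_i$ are independent, and $\mathbf x_i$ follows the class-conditional distribution $\mathfrak D_{y_i}$. This covers stratified samples, as well as i.i.d. samples in which every class occurs.

The family $\mathcal F$ consists of classifiers $f:X\to Y$, with $(f,\mathbf x)\mapsto f(\mathbf x)$ measurable. For a prior $\mathfrak P$ and a posterior $\mathfrak Q$ on $\mathcal F$, we write
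$$KL=KL(\mathfrak Q\|\mathfrak P)=\mathbb E_{f\sim\mathfrak Q}\ln\frac{d\mathfrak Q}{d\mathfrak P}(f).$$
Only posteriors with finite divergence are considered.

### 2.2 Conventions on Matrices

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. So $\|\mathbf Z\|$ is the maximum of ${}^t\mathbf u\mathbf Z\mathbf v$ over unit vectors $\mathbf u,\mathbf v$. For a set $J$ of positions, $\mathbf U[J]$ is the sum of the entries of $\mathbf U$ in $J$.

The empirical and true confusion matrices $\mathbf C_S^f$ and $\mathbf C^f$ have zero diagonal. For $p\ne q$, their entries are
$$\hat c^f_{pq}=\frac1{m_p}\sum_{i:y_i=p}\mathbb I(f(\mathbf x_i)=q),\qquad c^f_{pq}=\mathbb P_{\mathbf x\sim\mathfrak D_p}(f(\mathbf x)=q).$$
Those of the Gibbs classifier are $\mathbf C_S^{G_{\mathfrak Q}}=\mathbb E_{f\sim\mathfrak Q}\mathbf C_S^f$ and $\mathbf C^{G_{\mathfrak Q}}=\mathbb E_{f\sim\mathfrak Q}\mathbf C^f$.

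## 3 The Known Confusion PAC-Bayes Bounds

Our starting point is the following statement.

**Theorem 1** (Morvant, Koço and Ralaivola, 2012). *Suppose $m_->8Q$. With probability at least $1-\delta$, every posterior satisfies*
$$\|\mathbf C_S^{G_{\mathfrak Q}}-\mathbf C^{G_{\mathfrak Q}}\|\le\sqrt{\frac{8Q}{m_--8Q}\Big[KL+\ln\frac{m_-}{4\delta}\Big]}.$$

Li et al. (2026, Theorem 2.10) bound the worst-class risk of a soft confusion matrix by way of its operator norm. Without the factor $\sqrt Q$ that converts one norm into the other, their complexity term is
$$\sqrt{\frac8{m_-}\Big[KL+2Q\ln9+\ln\frac2\delta\Big]}.\tag{1}$$
We compare our result with both, and use neither in the proofs.

## 4 Variance-Sensitive Multiclass PAC-Bayes Bound

### 4.1 Definitions

The variance of $\hat c^f_{pq}$ is at most $c^f_{pq}/m_p$. For a nonnegative matrix $\mathbf C=(c_{pq})$, we accordingly put $\mathbf V(\mathbf C)=(c_{pq}/m_p)$ and
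$$\sigma(\mathbf C)=\max_p\sqrt{\sum_q\frac{c_{pq}}{m_p}}+\max_q\sqrt{\sum_p\frac{c_{pq}}{m_p}},\qquad\omega(\mathbf C)=\max_{p,q}\sqrt{\frac{c_{pq}}{m_p}}.$$
To a posterior $\mathfrak Q$ we attach three empirical quantities:
$$\sigma_S=\sigma(\mathbf C_S^{G_{\mathfrak Q}}),\qquad\omega_S=\omega(\mathbf C_S^{G_{\mathfrak Q}}),\qquad\kappa_S=\max_p\sqrt{\mathbb E_{f\sim\mathfrak Q}\max_q\frac{\hat c^f_{pq}}{m_p}}.$$
Their counterparts for the true matrices are denoted by $\sigma,\omega,\kappa$. We always have $\omega_S\le\kappa_S\le\min(\sigma_S,1/\sqrt{m_-})$, and $\kappa_S=\omega_S$ when $\mathfrak Q$ is a point mass. The same holds for $\sigma,\omega,\kappa$.

### 4.2 Main Result: An Empirical Bound for the Gibbs Classifier

**Theorem 2.** *Fix any class-conditional distributions, any class sizes $m_p\ge1$, any prior $\mathfrak P$ and any $\delta\in(0,1]$. Write $\Lambda=KL+\ln(8Q^2/\delta)$. With probability at least $1-\delta$, every posterior $\mathfrak Q$ satisfies*
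$$\|\mathbf C_S^{G_{\mathfrak Q}}-\mathbf C^{G_{\mathfrak Q}}\|\le10\,\sigma_S+25\,\kappa_S\sqrt{\ln(4Q)}+5\,\omega_S\sqrt{KL+\ln\frac4\delta}+\frac{25\,\Lambda}{m_-}.\tag{2}$$
*On the same event, (2) also holds with $\sigma,\kappa,\omega$ in place of $\sigma_S,\kappa_S,\omega_S$.*

*Proof.* See Sec. 5. ∎

The largest of the three parameters, $\sigma_S$, is multiplied by neither the divergence nor a logarithm. An argument based on the matrix Bernstein inequality (Tropp, 2012) would instead lead to the product $\sigma\sqrt\Lambda$. The next statement is coarser but easier to compare with Sec. 3.

**Corollary 1.** *Let $b_S$ be the largest column sum of $\mathbf C_S^{G_{\mathfrak Q}}$. With probability at least $1-\delta$, every posterior satisfies both (2) and*
$$\|\mathbf C_S^{G_{\mathfrak Q}}-\mathbf C^{G_{\mathfrak Q}}\|\le\frac{10\sqrt{b_S}+26\sqrt{KL+\ln(8Q^2/\delta)}}{\sqrt{m_-}}.$$

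*Proof.* See Sec. 5.3. ∎

Since $b_S\le Q-1$, the corollary recovers (1) and Theorem 1 up to a constant. However, $b_S$ is of order $Q$ only if, with classes weighted equally, a constant fraction of all examples is wrongly given one and the same label. In other cases the gain can be large.

- If $b_S=O(1)$, the deviation is small as soon as $m_-\gg KL+\ln(Q/\delta)$. The earlier bounds need $m_-\gg Q$.
- Suppose $m_p=m/Q$ for all $p$, and the classifiers charged by $\mathfrak Q$ have $\hat c^f_{pq}=O(1/Q)$. Then (2) is $O(\sqrt{(Q+\Lambda)/m}+\Lambda/m_-)$. For $m_-\ge Q\Lambda$, this is smaller than (1) by a factor of order $\sqrt Q$.
- If the empirical confusion matrix vanishes, only the term $25\Lambda/m_-$ remains.

Adding $\|\mathbf C_S^{G_{\mathfrak Q}}\|$ to either right-hand side gives an empirical bound on $\|\mathbf C^{G_{\mathfrak Q}}\|$.

### 4.3 Lower Bounds

The first lower bound holds for each confusion matrix separately.

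**Proposition 1.** *Fix class sizes, an integer $n\ge1$ and $\delta\in(0,1/2]$ such that $L=\ln(n/\delta)\ge54$.*

*(i) Let $\mathbf C$ have zero diagonal, entries in $[0,1/2]$ and row sums at most $1$. Suppose that $B=\sigma(\mathbf C)+\omega(\mathbf C)\sqrt L$ is at least $L/m_-$. There is a problem with $n$ classifiers, all having true confusion matrix $\mathbf C$, such that with probability greater than $\delta$ one of them satisfies*
$$\|\mathbf C_S^f-\mathbf C^f\|\ge B/9.$$

*(ii) If $L\le2m_-$, there is a problem with $n$ classifiers such that, with probability greater than $\delta$, one of them has $\mathbf C_S^f=\mathbf 0$ and $\|\mathbf C^f\|=L/(4m_-)$.*

*Proof.* See the Appendix. ∎

Take the uniform prior, and as posterior the point mass at the classifier in question. Then $KL=\ln n$ and $\kappa=\omega$. If $L\ge\ln Q$, the bound of Theorem 2 with the true parameters is $O(B)$ in case (i), and the empirical bound is $O(L/m_-)$ in case (ii). In both cases the theorem is attained up to a universal constant.

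The parameter $\kappa$ is the only one that is not determined by the Gibbs confusion matrix. For one fixed classifier it equals $\omega$, and Theorem 2 then takes the familiar form $\sigma+\omega\sqrt{\ln Q}$ of Bandeira and van Handel (2016), plus a remainder. One might hope to replace $\kappa$ by $\omega$ for all posteriors. This is impossible.

**Proposition 2.** *For infinitely many $Q$, and for every sufficiently large common class size $m_-$, there are a problem and a prior with the following property. With probability at least $3/4$, some posterior satisfies*
$$KL\le\ln Q,\qquad\sigma+\omega\sqrt{\ln Q}\le\frac3{\sqrt{m_-}},\qquad\|\mathbf C_S^{G_{\mathfrak Q}}-\mathbf C^{G_{\mathfrak Q}}\|\ge\sqrt{\frac{\ln\ln Q}{8m_-}}.$$

*Proof.* See the Appendix. ∎

Taking $\delta=1/2$ and $m_-$ large, we see that no constant multiple of $\sigma+\omega\sqrt\Lambda+\Lambda/m_-$ is a valid PAC-Bayes bound.

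## 5 Proof of Theorem 2

We first define a convex measure of deviation and bound its exponential moment for one classifier. We then change measure from the prior to the posterior, and finally collect the constants.

### 5.1 Concentration Inequalities for the Confusion Matrix

Let $\ell=1+\sqrt{2\ln(4Q)}$. Consider a real $Q\times Q$ matrix $\mathbf Z$, a nonnegative $Q\times Q$ matrix $\mathbf U$ and a nonnegative vector $\mathbf k\in\mathbb R^Q$. Define $\xi(\mathbf Z,\mathbf U,\mathbf k)$ as the smallest $t\ge0$ such that, for all unit vectors $\mathbf u,\mathbf v$,
$${}^t\mathbf u\mathbf Z\mathbf v\le3\sqrt{\sum_{p,q}U_{pq}u_p^2}+3\sqrt{\sum_{p,q}U_{pq}v_q^2}+3\ell\sqrt{\sum_pk_pu_p^2}+\sqrt{t\sum_{p,q}U_{pq}u_p^2v_q^2}.\tag{3}$$
If there is no such $t$, set $\xi=+\infty$.

For fixed $\mathbf u,\mathbf v$, the left side of (3) is linear in $\mathbf Z$. The right side is continuous and jointly concave in $(\mathbf U,\mathbf k,t)$, its last term being the geometric mean of two nonnegative linear functions. The epigraph of $\xi$ is therefore an intersection of closed convex sets. Hence $\xi$ and $\Phi=\exp(2\xi/5)$ are jointly convex and lower semicontinuous, and Jensen's inequality applies to both. This is the reason for keeping $\mathbf u$ and $\mathbf v$ on the right side of (3): maximizing over them would destroy concavity.

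For a nonnegative matrix $\mathbf W$, let $\mathbf k(\mathbf W)$ be the vector of its row maxima.

**Lemma 1.** *Let $Z_{pq}=\sqrt{W_{pq}}\,g_{pq}$, where the $g_{pq}$ are independent standard normal variables. Then $\mathbb E\,\Phi(\mathbf Z,\mathbf W,\mathbf k(\mathbf W))\le2$.*

*Proof.* We rescale $\mathbf Z$, in the spirit of degree normalization for random graphs (Le et al., 2017). Put
$$\alpha_p=\sqrt{\sum_qW_{pq}}+\ell\sqrt{\max_qW_{pq}},\qquad\beta_q=\sqrt{\sum_pW_{pq}},\qquad N_{pq}=\frac{Z_{pq}}{\alpha_p+\beta_q},$$
with $N_{pq}=0$ when $W_{pq}=0$. The entries of $\mathbf N$ are independent centered Gaussians. Their variances sum to at most $1$ in each row and in each column, and each variance is at most $1/\ell^2$. Theorem 3 of the Appendix, with $t=\sqrt{2\ln(4Q)}$, shows that the closed set $\mathcal A=\{\mathbf g:\|\mathbf N\|\le3\}$ has probability at least $1/2$.

We have $\mathbf Z=\operatorname{diag}(\alpha)\mathbf N+\mathbf N\operatorname{diag}(\beta)$. So, on $\mathcal A$,
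$${}^t\mathbf u\mathbf Z\mathbf v\le3\|\operatorname{diag}(\alpha)\mathbf u\|+3\|\operatorname{diag}(\beta)\mathbf v\|.$$
Applying the triangle inequality to the two parts of $\alpha$ gives (3) with $\mathbf U=\mathbf W$, $\mathbf k=\mathbf k(\mathbf W)$ and $t=0$.

Now take any $\mathbf g\in\mathbb R^{Q^2}$, and let $\mathbf g'$ be a nearest point of $\mathcal A$ in Euclidean distance. By the Cauchy-Schwarz inequality,
$$\sum_{p,q}u_pv_q\sqrt{W_{pq}}\,(g_{pq}-g'_{pq})\le\operatorname{dist}(\mathbf g,\mathcal A)\sqrt{\sum_{p,q}W_{pq}u_p^2v_q^2}.$$
Thus $\xi\le\operatorname{dist}(\mathbf g,\mathcal A)^2$. By Gaussian isoperimetry (Theorem 4), this distance is stochastically dominated by the positive part of a standard normal variable. Therefore
$$\mathbb E\,\Phi\le\tfrac12+\tfrac12(1-\tfrac45)^{-1/2}<2.\qquad∎$$

Fix a classifier $f$, and write $\mathbf V_S=\mathbf V(\mathbf C_S^f)$ and $\mathbf V=\mathbf V(\mathbf C^f)$. Let $S'$ be an independent sample with the same labels. Define
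$$\mathbf k^f=\mathbb E_{S'}\,\mathbf k(\mathbf V_S+\mathbf V_{S'}),\qquad\xi_f=\xi\Big(\frac{\mathbf C_S^f-\mathbf C^f}{\sqrt\pi},\ \mathbf V_S+\mathbf V,\ \mathbf k^f\Big).$$
Both depend on $S$. The next proof follows Panchenko (2003) in carrying the variance through the symmetrization. The passage from random signs to Gaussian multipliers is classical.

**Lemma 2.** *For every $f$, $\mathbb E_S\exp(2\xi_f/5)\le2$.*

*Proof.* Let $\mathbf W=\mathbf V_S+\mathbf V_{S'}$. Jensen's inequality with respect to $S'$ gives
$$\mathbb E_Se^{2\xi_f/5}\le\mathbb E_{S,S'}\,\Phi\Big(\frac{\mathbf C_S^f-\mathbf C_{S'}^f}{\sqrt\pi},\mathbf W,\mathbf k(\mathbf W)\Big).\tag{4}$$
Write $\mathbf C_S^f=\sum_i\mathbf M_i$. Here $\mathbf M_i=\mathbf 0$ if $f(\mathbf x_i)=y_i$, and otherwise $\mathbf M_i$ has the single nonzero entry $1/m_{y_i}$ at position $(y_i,f(\mathbf x_i))$. Likewise write $\mathbf C_{S'}^f=\sum_i\mathbf M'_i$.

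Exchanging $\mathbf x_i$ and $\mathbf x'_i$ changes neither $\mathbf W$ nor the law of $(S,S')$. In (4) we may therefore replace $\mathbf C_S^f-\mathbf C_{S'}^f$ by $\sum_i\varepsilon_i(\mathbf M_i-\mathbf M'_i)$, where the $\varepsilon_i$ are independent uniform signs.

Realize these signs as $\varepsilon_i=\operatorname{sign}(g_i-g'_i)$, with independent standard normal $g_i,g'_i$. The sum $g_i+g'_i$ is independent of $\varepsilon_i$, and $\mathbb E|g_i-g'_i|=2/\sqrt\pi$. Hence $\mathbb E[g_i\mid\varepsilon]=-\mathbb E[g'_i\mid\varepsilon]=\varepsilon_i/\sqrt\pi$, and
$$\frac1{\sqrt\pi}\sum_i\varepsilon_i(\mathbf M_i-\mathbf M'_i)=\mathbb E[\mathbf Z\mid S,S',\varepsilon],\qquad\text{where }\mathbf Z=\sum_i(g_i\mathbf M_i+g'_i\mathbf M'_i).$$
By Jensen's inequality again, (4) is at most $\mathbb E\,\Phi(\mathbf Z,\mathbf W,\mathbf k(\mathbf W))$.

Given $S$ and $S'$, each Gaussian multiplier affects at most one entry of $\mathbf Z$. The entries are thus independent centered Gaussians, and entry $(p,q)$ has variance $W_{pq}$. Lemma 1 concludes the proof. ∎

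It remains to compare empirical and true variances. Let $\mathcal J$ be the collection of all rows, all columns and all single positions, so that $|\mathcal J|=Q^2+2Q$. Define
$$\zeta_f=m_-^2\max_{J\in\mathcal J}\max\big\{0,\ \mathbf V_S[J]-2\mathbf V[J],\ \mathbf V[J]-2\mathbf V_S[J]\big\}.$$

**Lemma 3.** *For every $f$, $\mathbb E_S\exp(3\zeta_f/4)\le4Q^2$. Moreover, for either choice $\mathbf R\in\{\mathbf V_S,\mathbf V\}$, every $J\in\mathcal J$ and every $p$,*
$$(\mathbf V_S+\mathbf V)[J]\le3\mathbf R[J]+\frac{\zeta_f}{m_-^2},\qquad k^f_p\le5\max_qR_{pq}+\frac{2\zeta_f+\ln Q}{m_-^2}.\tag{5}$$

*Proof.* The variable $T=m_-^2\mathbf V_S[J]$ is a sum of independent variables in $[0,1]$, and its mean is $\mu=m_-^2\mathbf V[J]$. By convexity of the exponential,
$$\mathbb Ee^{\lambda T}\le\exp\big((e^\lambda-1)\mu\big)\quad\text{for all real }\lambda.\tag{6}$$
Since $e^{3/4}-1\le3/2$ and $e^{-3/2}-1\le-3/4$, the choices $\lambda=3/4$ and $\lambda=-3/2$ give
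$$\mathbb Ee^{3(T-2\mu)/4}\le1,\qquad\mathbb Ee^{3(\mu-2T)/4}\le1.$$
Bounding a maximum of exponentials by their sum, we get $\mathbb Ee^{3\zeta_f/4}\le1+2(Q^2+2Q)\le4Q^2$.

The first inequality in (5) follows directly from the definition of $\zeta_f$. For the second, (6) with $\lambda=1$ gives $\mathbb Ee^{T-2\mu}\le1$. Summing over the $Q$ positions of row $p$ and using Jensen's inequality,
$$\mathbb E_{S'}\max_q(\mathbf V_{S'}-2\mathbf V)_{pq}\le\frac{\ln Q}{m_-^2}.$$
Hence $k^f_p\le\max_q(\mathbf V_S+2\mathbf V)_{pq}+(\ln Q)/m_-^2$. Finally, $(\mathbf V_S+2\mathbf V)_{pq}\le5R_{pq}+2\zeta_f/m_-^2$ for both choices of $\mathbf R$. ∎

### 5.2 From the Prior to the Posterior in Three Steps

We now follow the standard PAC-Bayes argument for convex measures of deviation (Seeger, 2002; Germain et al., 2009).

First, integrate Lemmas 2 and 3 over the prior and apply Markov's inequality to each at level $\delta/2$. With probability at least $1-\delta$,
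$$\mathbb E_{f\sim\mathfrak P}e^{2\xi_f/5}\le\frac4\delta\quad\text{and}\quad\mathbb E_{f\sim\mathfrak P}e^{3\zeta_f/4}\le\frac{8Q^2}\delta.$$
The rest of the proof takes place on this event.

Second, the change of measure inequality (Theorem 5) gives, for every posterior,
$$\bar\xi:=\mathbb E_{f\sim\mathfrak Q}\,\xi_f\le\frac52\Big(KL+\ln\frac4\delta\Big),\qquad\bar\zeta:=\mathbb E_{f\sim\mathfrak Q}\,\zeta_f\le\frac43\Lambda.\tag{7}$$

Third, put $\boldsymbol\Delta=\mathbf C_S^{G_{\mathfrak Q}}-\mathbf C^{G_{\mathfrak Q}}$, $\mathbf C^+=\mathbf C_S^{G_{\mathfrak Q}}+\mathbf C^{G_{\mathfrak Q}}$ and $\bar{\mathbf k}=\mathbb E_{f\sim\mathfrak Q}\mathbf k^f$. By convexity of $\xi$,
$$\xi\big(\boldsymbol\Delta/\sqrt\pi,\ \mathbf V(\mathbf C^+),\ \bar{\mathbf k}\big)\le\bar\xi.$$
So (3) holds for these arguments with $t=\bar\xi$. Each of the families $(u_p^2)$, $(v_q^2)$ and $(u_p^2v_q^2)$ sums to one. Maximizing over $\mathbf u,\mathbf v$ thus yields
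$$\|\boldsymbol\Delta\|\le\sqrt\pi\Big[3\sigma(\mathbf C^+)+3\ell\max_p\sqrt{\bar k_p}+\omega(\mathbf C^+)\sqrt{\bar\xi}\Big].\tag{8}$$

### 5.3 Simplification

Average (5) over $\mathfrak Q$ with $\mathbf R=\mathbf V_S$, then take maxima and square roots:
$$\sigma(\mathbf C^+)\le\sqrt3\,\sigma_S+\frac{2\sqrt{\bar\zeta}}{m_-},\qquad\omega(\mathbf C^+)\le\sqrt3\,\omega_S+\frac{\sqrt{\bar\zeta}}{m_-},\qquad\sqrt{\bar k_p}\le\sqrt5\,\kappa_S+\frac{\sqrt{2\bar\zeta+\ln Q}}{m_-}.$$
Substituting in (8) gives
$$\|\boldsymbol\Delta\|\le3\sqrt{3\pi}\,\sigma_S+3\sqrt{5\pi}\,\ell\kappa_S+\sqrt{3\pi\bar\xi}\,\omega_S+\frac{\sqrt\pi}{m_-}\Big[6\sqrt{\bar\zeta}+3\ell\sqrt{2\bar\zeta+\ln Q}+\sqrt{\bar\xi\bar\zeta}\Big].$$

Because $Q\ge3$, we have $\ell\le2.05\sqrt{\ln(4Q)}$. The first three terms of (2) then follow from (7) and from
$$3\sqrt{3\pi}<10,\qquad2.05\cdot3\sqrt{5\pi}<25,\qquad\sqrt{15\pi/2}<5.$$

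For the last term, note that $\Lambda\ge\ln72>4$ and $2\ln(4Q)\le\Lambda+\ln2$. Consequently
$$1\le\tfrac12\sqrt\Lambda,\qquad\ell\le1.6\sqrt\Lambda,\qquad\ln Q\le\tfrac12\Lambda,\qquad\bar\xi\le\tfrac52\Lambda.\tag{9}$$
By (7) and (9), the bracket is at most $(3.5+8.6+1.9)\Lambda=14\Lambda$, and $14\sqrt\pi<25$. This proves (2). The choice $\mathbf R=\mathbf V$ gives the version with $\sigma,\kappa,\omega$ and completes the proof of Theorem 2. ∎

For Corollary 1, return to (8). The entries and row sums of $\mathbf V(\mathbf C^+)$ are at most $2/m_-$, and so are the $\bar k_p$. By (5), the column sums of $\mathbf V(\mathbf C^+)$ are at most $(3b_S+\bar\zeta)/m_-$. Hence
$$\sqrt{m_-}\,\|\boldsymbol\Delta\|\le3\sqrt{3\pi b_S}+\sqrt\pi\Big[3\sqrt2+3\sqrt{\bar\zeta}+3\sqrt2\,\ell+\sqrt{2\bar\xi}\Big].$$
By (7) and (9), this bracket is at most $14.62\sqrt\Lambda$, and $14.62\sqrt\pi<26$. ∎

## 6 Discussion and Future Work

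The improvement over earlier bounds concerns orders of magnitude. The constants in (2) are not optimized, and for small or moderate $Q$ the earlier bounds can be numerically smaller. Sharper constants would be useful for certification in practice.

We do not claim that the term $\kappa\sqrt{\ln Q}$ is optimal for posteriors with $\kappa\gg\omega$. Consider the smallest factor, depending only on $Q$, by which $\sigma+\omega\sqrt\Lambda+\Lambda/m_-$ must be multiplied to give a valid bound. Theorem 2 shows that this factor is $O(\sqrt{\ln Q})$. Proposition 2 shows that it is at least of order $\sqrt{\ln\ln Q}$ for infinitely many $Q$. Its exact growth remains open.

On the algorithmic side, (2) suggests penalizing the weighted column sums of the empirical confusion matrix in addition to its norm. These sums are the only source of polynomial dependence on $Q$ in the bound.

## 7 Conclusion

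We have given an empirical PAC-Bayes bound for the confusion matrix in which the number of classes appears explicitly only inside logarithms. Row and column variances determine the cost of estimating the matrix, while the largest entry variance determines the leading cost of choosing the posterior. Proposition 1 shows that both costs are necessary, matrix by matrix, in the regime it covers. Proposition 2 shows that averaging classifiers can incur a further cost.

## Appendix

**Theorem 3** (Brailovskaya and van Handel, 2024, Theorem 1.6, sharpening Bandeira and van Handel, 2016). *Let $\mathbf N$ be a $Q\times Q$ matrix with independent centered Gaussian entries. Let $s_1^2$, $s_2^2$ and $s_*^2$ be the largest column sum, the largest row sum and the largest entry of its matrix of variances. For all $t\ge0$,*
$$\mathbb P\{\|\mathbf N\|>s_1+s_2+s_*(1+t)\}\le2Qe^{-t^2/2}.$$

**Theorem 4** (Gaussian isoperimetry; Sudakov and Tsirelson, 1974; Borell, 1975). *Let $\mathbf g$ be a standard Gaussian vector and $\mathcal A$ a closed set with $\mathbb P(\mathbf g\in\mathcal A)\ge1/2$. For all $s\ge0$, $\mathbb P\{\operatorname{dist}(\mathbf g,\mathcal A)>s\}\le\mathbb P\{\mathcal N(0,1)>s\}$.*

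**Theorem 5** (Donsker and Varadhan, 1975). *For every nonnegative measurable function $h$, $\mathbb E_{\mathfrak Q}h\le KL(\mathfrak Q\|\mathfrak P)+\ln\mathbb E_{\mathfrak P}e^h$.*

**Theorem 6** (Reverse Chernoff bound; Klein and Young, 2015). *Let $T$ be binomial, with success probability at most $1/2$ and mean $\mu$. If $0<\epsilon\le1/2$ and $\epsilon^2\mu\ge3$, then $\mathbb P\{T\le(1-\epsilon)\mu\}\ge e^{-9\epsilon^2\mu}$.*

### Proof of Proposition 1

Given $\mathbf C$, take $X=Y\times[0,1]^n$. An input of class $p$ is $(p,t_1,\dots,t_n)$, with the $t_j$ independent and uniform. For each $p$, split $[0,1]$ into intervals $I_{pq}$ of length $c_{pq}$ for $q\ne p$, and a remaining interval $I_{pp}$. The classifier $f_j$ outputs the label $q$ for which $t_j\in I_{pq}$.

Every $f_j$ has true confusion matrix $\mathbf C$, and the matrices $\mathbf C_S^{f_j}$ are i.i.d. It suffices to show that the required event has probability at least $2e^{-L}=2\delta/n$ for one classifier. It then occurs for some classifier with probability at least $1-e^{-2\delta}>\delta$.

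*(i), first case: $\omega(\mathbf C)\sqrt L\ge B/2$.* Write $\omega=\omega(\mathbf C)$. The assumption on $B$ gives $\omega^2\ge L/(4m_-^2)$. Let $(p,q)$ attain the maximum defining $\omega$. The count $m_p\hat c^f_{pq}$ is binomial with mean $\mu=m_p^2\omega^2\ge L/4$.

Put $\epsilon=\sqrt{L/(18\mu)}$. Then $\epsilon\le1/2$ and $\epsilon^2\mu=L/18\ge3$. By Theorem 6, with probability at least $e^{-L/2}\ge2e^{-L}$,
$$\|\mathbf C_S^f-\mathbf C\|\ge c_{pq}-\hat c^f_{pq}\ge\frac{\epsilon\mu}{m_p}=\omega\sqrt{\frac L{18}}\ge\frac B9.$$

*(i), second case: $\sigma(\mathbf C)\ge B/2$.* Some row or column $J$ satisfies $\mathbf V(\mathbf C)[J]\ge B^2/16$. Let $\mathbf d$ be that row or column of $\mathbf C_S^f-\mathbf C$. It is a sum of independent centered vectors $\mathbf d_i$, one per example, with $\|\mathbf d_i\|^2\le2/m_-^2$. Since the entries of $\mathbf C$ are at most $1/2$,
$$\tau:=\mathbb E\|\mathbf d\|^2=\sum_{(p,q)\in J}\frac{c_{pq}(1-c_{pq})}{m_p}\ge\frac{B^2}{32}\ge\frac2{m_-^2}.$$
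Expanding the fourth power and using independence,
$$\mathbb E\|\mathbf d\|^4\le3\tau^2+\sum_i\mathbb E\|\mathbf d_i\|^4\le3\tau^2+\frac{2\tau}{m_-^2}\le4\tau^2.$$
The Paley-Zygmund inequality gives $\mathbb P\{\|\mathbf d\|^2\ge\tau/2\}\ge1/16\ge2e^{-L}$. On this event, $\|\mathbf C_S^f-\mathbf C\|\ge\|\mathbf d\|\ge B/8$.

*(ii).* Let $\mathbf C$ have a single nonzero entry $c=L/(4m_-)\le1/2$, in the row of a smallest class. Then $\|\mathbf C\|=c$, and
$$\mathbb P\{\mathbf C_S^f=\mathbf 0\}=(1-c)^{m_-}\ge e^{-2cm_-}=e^{-L/2}\ge2e^{-L}.\qquad∎$$

### Proof of Proposition 2

The construction relies on the large subspaces found in random subsets of $\mathbb F_2^n$. This phenomenon and its second-moment proof are adapted from Green's (2005) work on cliques in random Cayley graphs.

Let $d$ be large, and put $n=2^d$ and $Y=\mathbb F_2^n\times\{0,1\}$. Then $Q=2^{n+1}$ and $\ln\ln Q\le d$. An input consists of its label together with an independent fair bit. For $h\in\mathbb F_2^n$, the classifier $f_h$ outputs $(z+h,1)$ on inputs of class $(z,0)$ whose bit equals $1$. It is correct on all other inputs. The prior is uniform over $h$.

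Let $1/2+e_z$ be the fraction of the examples of class $(z,0)$ whose bit equals $1$, and define
$$T=\Big\{z\in\mathbb F_2^n:\ e_z\ge\sqrt{d/(8m_-)}\Big\}.$$
Points belong to $T$ independently, with a common probability $\eta$. By the central limit theorem, as $m_-\to\infty$,
$$\eta\to\mathbb P\{\mathcal N(0,1)\ge\sqrt{d/2}\}.$$
This limit is $e^{-(1/4+o(1))d}$ as $d\to\infty$. Since $1/4<(\ln2)/2$, we have $\eta\ge2^{-d/2}$ for large $d$ and all sufficiently large $m_-$.

Let $M$ be the number of $d$-dimensional affine subspaces contained in $T$. Fix one $d$-dimensional affine subspace $A$ of $\mathbb F_2^n$, and let $A'$ be a uniformly random one. Both have $n$ points, and by symmetry
$$\frac{\mathbb EM^2}{(\mathbb EM)^2}=\mathbb E_{A'}\,\eta^{-|A\cap A'|}.$$
A nonempty intersection $A\cap A'$ is an affine subspace of some dimension $j\le d$. The set $A$ contains at most $n^{j+1}$ affine subspaces of dimension $j$. Each of them lies in $A'$ with probability
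$$\frac n{2^n}\prod_{i=0}^{j-1}\frac{n-2^i}{2^n-2^i}\le\Big(\frac n{2^n}\Big)^{j+1}.$$
The sequence $2^j/(j+1)$ is nondecreasing, so $2^j\le(j+1)n/d$ and $\eta^{-2^j}\le2^{(j+1)n/2}$. Therefore, for large $d$,
$$\frac{\mathbb EM^2}{(\mathbb EM)^2}\le1+\sum_{j\ge0}\big(n^22^{-n/2}\big)^{j+1}\le\frac43.$$
By the Cauchy-Schwarz inequality, $\mathbb P\{M>0\}\ge3/4$.

On this event, choose a coset $a+H\subseteq T$ with $\dim H=d$, and let $\mathfrak Q$ be uniform on $\{f_h:h\in H\}$. Then $KL=\ln(2^n/n)\le\ln Q$.

The matrix $\mathbf C^{G_{\mathfrak Q}}$ equals $1/(2n)$ at the positions $((z,0),(z',1))$ with $z+z'\in H$, and vanishes elsewhere. Hence $\sigma=\sqrt{2/m_-}$ and $\omega^2=1/(2nm_-)$, which gives $\sigma+\omega\sqrt{\ln Q}\le3/\sqrt{m_-}$.

Finally, consider the $n\times n$ block of $\mathbf C_S^{G_{\mathfrak Q}}-\mathbf C^{G_{\mathfrak Q}}$ with rows $(a+H)\times\{0\}$ and columns $(a+H)\times\{1\}$. Every entry in its row $(z,0)$ equals $e_z/n$. Testing this block against constant unit vectors yields
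$$\|\mathbf C_S^{G_{\mathfrak Q}}-\mathbf C^{G_{\mathfrak Q}}\|\ge\frac1n\sum_{z\in a+H}e_z\ge\sqrt{\frac d{8m_-}}\ge\sqrt{\frac{\ln\ln Q}{8m_-}}.\qquad∎$$
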